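# A Statistical–Computational Gap in the Spatiotemporal E-GARCH Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatiotemporal exponential GARCH (E-GARCH) model describes a network of any size with a few parameters, but its likelihood requires the innovations to be recovered from the returns. This paper asks whether the model can be fitted in polynomial time on large networks. Under the learning with errors (LWE) assumption of lattice cryptography, the answer is negative in general, even for data generated by the model and for arbitrarily weak spillovers. For every $\eta>0$, we construct row-standardised networks with $n$ nodes, observed over a fixed number of periods, on which the spillover parameter can be estimated with error $n^{-1/2+\eta}$, whereas no polynomial-time estimator attains error $n^{-\eta}$. Nor can the exact log-likelihood be approximated within $n^{1-\eta}$. When all parameters are known, the returns determine every volatility with probability tending to one, yet on the core of the network efficient forecasts hardly improve on those based on two assets.

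**Keywords:** E-GARCH models, financial networks, computational lower bounds, learning with errors.

## 1 Introduction

Spatial and network GARCH models make high-dimensional volatility modelling feasible by describing cross-sectional dependence through a known weight matrix (Sato and Matsuda, 2017; Otto et al., 2018). Meli Chrisko et al. (2025) combined this idea with the E-GARCH model of Nelson (1991). In their model, the log-volatility of a node responds instantaneously and asymmetrically to the innovations of its neighbours. They name scalability as one of its advantages over multivariate GARCH models.

However, having few parameters does not make a model easy to fit. Since current innovations enter current volatilities, each evaluation of the likelihood involves a non-linear system with one unknown per node. Meli Chrisko et al. (2025) solve it by Newton's method, which performs well in their simulations, although Meli Chrisko et al. (2026) note numerical difficulties. It is therefore natural to ask whether any algorithm can extract the information in the returns in time polynomial in the number of nodes.

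We show that, under LWE, no algorithm does so on all networks. The innovations of two mutual neighbours are sometimes not determined by their returns, so the pair conceals a random bit. Nodes that follow weighted baskets of such pairs reveal all of these bits, but only to a statistician who can solve a lattice problem. Estimating one scalar parameter at nearly the root-$n$ rate is then possible but computationally infeasible. The networks are constructed for this purpose, while the data are ordinary draws from the Gaussian model.

Earlier work on E-GARCH invertibility concerns the stability of the volatility recursion in time (Sorokin, 2011; Wintenberger, 2013). The obstruction studied here already occurs in one period with a known past. Hardness results exist for clearing and stress-testing financial networks (Hemenway and Khanna, 2015; Schuldenzucker et al., 2017) and for detecting manipulated derivatives (Arora et al., 2011). Statistical–computational gaps are known in high-dimensional problems (Berthet and Rigollet, 2013), and lattice assumptions have been applied to Gaussian mixtures (Bruna et al., 2021) and sparse regression (Gupte et al., 2024). We know of no earlier result of this kind for a GARCH-type model.

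The proof uses lossy matrices (Peikert and Waters, 2008; Goldwasser et al., 2010) in a parameter regime close to that of Micciancio and Peikert (2013). Its row-by-row structure follows Alwen et al. (2013), and its final step is a Fourier version of the leftover hash lemma (Håstad et al., 1999). These tools need adaptation because the model involves no modular arithmetic, the concealed bits act through random real amounts, and the same weights are used in every period.

Section 2 specifies the model and the networks. Section 2.1 gives the properties responsible for the hardness, and Section 2.2 contains the main result on estimation. Section 3 treats residuals and forecasts, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model Specification

Let $W$ be a non-negative $n\times n$ matrix with zero diagonal and unit row sums. We consider the model of Meli Chrisko et al. (2025) with both weight matrices equal to $W$. For $t=1,\dots,T$,

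$$Y_t=\operatorname{diag}(h_t)^{1/2}\varepsilon_t, \tag{2.1}$$

$$\ln h_t=\alpha\mathbf 1+\rho_0Wg(\varepsilon_t)+\rho_1g(\varepsilon_{t-1})+\lambda_0W\ln h_t+\lambda_1\ln h_{t-1}. \tag{2.2}$$

Functions act element-wise, $g(z)=\Theta z+|z|-\mu$ with $\mu=\sqrt{2/\pi}$, and the innovations are independent and standard normal.

The horizon $T\ge1$ is fixed. The parameters $\alpha,\rho_1,\lambda_1\in\mathbb R$, $\lambda_0\in[0,1)$ and $\Theta\in(-1,1)$ are fixed and known. So are the initial values $\varepsilon_0$ and $h_0$, which we take to be the same at all nodes. The only unknown is the spillover parameter $\rho_0$. It lies in an arbitrary compact interval $\mathcal P\subset(0,\infty)$ of positive length.

The networks are indexed by $N\to\infty$ and have two parts.

- The *core* consists of $N$ pairs. The nodes $(j,1)$ and $(j,2)$ of pair $j$ put weight one on each other.
- There are $m=\lfloor c_0N/\ln N\rfloor$ *baskets*, each with $\nu=\nu_N\le\exp(N^{1/5})$ nodes, where $c_0>0$ is a constant. Every node of basket $i$ puts weight $a_{ij}/a_{i+}$ on node $(j,1)$, with $a_{i+}=\sum_ja_{ij}$.

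Thus, $n=2N+m\nu$. The entries of $A=(a_{ij})$ are independent, uniform on $[0,1]$ and independent of the innovations. The statistician knows $A$, and probabilities refer to both $A$ and the innovations.

Write $\zeta_t(j)=\rho_0g(\varepsilon_t(j,1))+\lambda_0\ln h_t(j,1)$ for the spillover sent by pair $j$. Each node of basket $i$ follows a univariate E-GARCH recursion with *input* $R_{ti}=(A\zeta_t)_i$, namely

$$\ln h_t=\alpha+R_{ti}/a_{i+}+\rho_1g(\varepsilon_{t-1})+\lambda_1\ln h_{t-1}. \tag{2.3}$$

An *efficient algorithm* is a sequence of randomised Boolean circuits of size polynomial in $n$ that read binary digits of $A$ and of the returns. This covers every polynomial-time program. Its *advantage* in distinguishing two distributions is the absolute difference between its acceptance probabilities.

**Assumption LWE.** *Let $k=\lfloor\sqrt N\rfloor$ and let $q$ be prime. Draw $V\in\mathbb Z_q^{k\times N}$ and $s\in\mathbb Z_q^k$ independently and uniformly. Let $\xi$ consist of $N$ independent $\mathcal N(0,k)$ variables rounded to integers. For every constant $C$, uniformly over $q\le n^C$, circuits of size at most $n^C$ have advantage $O(N^{-2})$ in distinguishing $(V,\,V^\top s+\xi \bmod q)$ from a uniformly random pair.*

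If $\nu$ is polynomial in $N$, this is implied by the standard LWE assumption with polynomial modulus. The latter follows from the worst-case quantum hardness of approximating shortest lattice vectors within polynomial factors (Regev, 2009). For $\nu=\lfloor\exp(N^\gamma)\rfloor$ with small $\gamma>0$, it is the usual subexponential version of the assumption.

### 2.1 Properties of the model

Fix a period $t$ and denote the predetermined part of (2.2) by $\kappa=\alpha\mathbf 1+\rho_1g(\varepsilon_{t-1})+\lambda_1\ln h_{t-1}$. Put

$$x=\tfrac{\rho_0}{2}(|\varepsilon_t|+\Theta\varepsilon_t),\qquad y=|Y_t|+\Theta Y_t,\qquad u=\tfrac12\ln h_t .$$

With $B=(I-\lambda_0W)^{-1}W$ and $u^0=\frac12(I-\lambda_0W)^{-1}(\kappa-\rho_0\mu\mathbf 1)$, equation (2.2) reads $u=u^0+Bx$. The signs of the innovations are observed. Hence, recovering $\varepsilon_t$ amounts to solving the *residual equation*

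$$x=\tfrac{\rho_0}{2}\,y\odot\exp(-u^0-Bx), \tag{2.4}$$

where $\odot$ is the element-wise product.

The determinant condition in Theorem 2.3 of Meli Chrisko et al. (2025) provides a local inverse. Global uniqueness for equations of this type depends on the principal minors of $B$ (Gale and Nikaido, 1965; Sandberg and Willson, 1969). The next lemma shows that it already fails for a pair.

**Lemma 2.1.** *There are $p,\delta\in(0,1)$ with the following property. For all $\rho_0\in\mathcal P$ and $t\le T$, the $2T$ innovations of a pair can be represented as $\varepsilon^{(b)}$, where $b$ is a fair bit independent of the random vectors $(\varepsilon^{(0)},\varepsilon^{(1)})$, and:*

*a) The two vectors agree before period $t$ and produce the same returns in all $T$ periods.*

*b) With probability at least $p$, the pair is ambiguous, meaning that $\zeta^{(1)}_t-\zeta^{(0)}_t\ge\delta$ and $|\zeta^{(1)}_{t'}-\zeta^{(0)}_{t'}|\le1/\delta$ for all $t'\le T$.*

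To describe what an efficient algorithm can learn, define the *blurred model* by replacing the inputs in (2.3) with

$$R_{ti}=(A\zeta_t)_i+s_tU_{ti},\qquad s_t=N^{-5(T-t+1)}. \tag{2.5}$$

The $U_{ti}$ are unobserved independent standard normal variables, so this is a stochastic volatility model. The noise levels $s_t$ do not depend on $\nu$. For large baskets, they far exceed the precision with which the inputs can be measured.

**Theorem 2.2.** *There is $\bar c>0$, not depending on $\nu$, such that the following holds for $c_0\le\bar c$ under Assumption LWE. Efficient algorithms have advantage $o(1)$ in distinguishing $(A,Y_1,\dots,Y_T)$ in the E-GARCH model from the same data in the blurred model. This remains true if they are also given the innovations of one prescribed pair. The bound is uniform in $\rho_0\in\mathcal P$, in that pair, and over circuits of a given polynomial size.*

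### 2.2 Parameter estimation

Without a limit on computing time, $\rho_0$ can be estimated from the first period alone. Averaging over the nodes of basket $i$ gives the estimated input

$$\hat R_i=a_{i+}\Big(\frac1\nu\sum_{l\in\text{basket } i}\big(\ln Y_1(l)^2-\kappa_l\big)-\mathbb E\ln\varepsilon^2\Big), \tag{2.6}$$

where $\varepsilon$ is standard normal. Call $(\rho',\zeta')\in\mathcal P\times\mathbb R^N$ a *candidate* if $\zeta'$ is the spillover vector of some solution of (2.4) for the core in period one, with $\rho'$ in place of $\rho_0$. Define

$$\hat\rho=\inf\big\{\rho':(\rho',\zeta')\text{ is a candidate and }\max_i|(A\zeta')_i-\hat R_i|\le N^2\nu^{-1/2}\big\},$$

with an arbitrary value if the set is empty.

Further, let $\mathcal L(\rho')$ be the exact likelihood, that is, the density of the returns given $A$ and the initial values. It is the sum of the change-of-variables expression of Meli Chrisko et al. (2025) over all innovation sequences that reproduce the returns.

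**Theorem 2.3.** *Let $c_0\le\bar c$. There is a constant $K$, not depending on $\nu$, such that the following statements hold whenever $\nu\ge N^K$.*

*a) Uniformly in $\rho_0\in\mathcal P$, we have $P_{\rho_0}(|\hat\rho-\rho_0|\le N^Kn^{-1/2})\to1$.*

*b) Under Assumption LWE, every efficient estimator $\tilde\rho$ satisfies*

$$\int_{\mathcal P}P_\rho\big(|\tilde\rho-\rho|\le N^{-K}\big)\,d\rho\to0 .$$

*c) Under Assumption LWE, consider any efficient algorithm that receives the data and a trial value $\rho'$. For all large $N$, there are $\rho_0,\rho'\in\mathcal P$ for which its output misses $\ln\mathcal L(\rho')$ by more than $nN^{-K}$ with $P_{\rho_0}$-probability at least $1/5$.*

Since $K$ does not depend on $\nu$, we may take $\nu=N^{\lceil K/\eta\rceil}$, so that $N^K\le n^\eta$.

**Corollary 2.4.** *Assume LWE with polynomial modulus, and let $0<\eta<1/4$. There are networks on which $\rho_0$ can be estimated with error $n^{-1/2+\eta}$, but on which efficient algorithms can neither estimate it with error $n^{-\eta}$ nor approximate the log-likelihood within $n^{1-\eta}$, in the sense of Theorem 2.3.*

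Part b) applies, in particular, to every polynomial-time implementation of the quasi-maximum likelihood, least-squares or Bayes estimators. Under subexponential LWE, $N$ can be a power of $\ln n$. The error of $\hat\rho$ is then $n^{-1/2}$ up to a logarithmic factor, while efficient estimators converge at most at a polylogarithmic rate.

**Remark 2.5.** Parts a) and b) also hold for row-standardised undirected networks. Give the basket edges the symmetric weights $a_{ij}$ and the edge within each pair the weight $n^C$, for a large constant $C$, and then standardise the rows.

## 3 Residuals and volatility forecasts

Now suppose that $\rho_0$ is known. Let $\psi_j$ be one of three quantities at node $(j,1)$: the innovation $\varepsilon_T$, the log-volatility $\ln h_T$, or the ideal forecast $\mathbb E(\ln h_{T+1}\mid\varepsilon_1,\dots,\varepsilon_T)$. Let

$$r^*=\inf_f\ \mathbb E\min\{1,(f-\psi_j)^2\},$$

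where $f$ ranges over functions of the $2T$ returns of pair $j$ alone.

**Theorem 3.1.** *Let $c_0\le\bar c$ and $\nu\ge N^K$, with $K$ sufficiently large.*

*a) There is a function of $A$ and the returns that equals $(\varepsilon_1,\dots,\varepsilon_T)$ with probability tending to one.*

*b) Under Assumption LWE, the outputs $\hat\psi_j$ of any efficient algorithm satisfy*

$$\liminf_{N\to\infty}\frac1N\sum_{j=1}^N\mathbb E\min\{1,(\hat\psi_j-\psi_j)^2\}\ge r^*-2T\sqrt{c_0}.$$

*c) We have $r^*>0$ for the innovation and the log-volatility. The same holds for the forecast if $(1+\lambda_0)\rho_1\ne\rho_0\lambda_1$.*

The constant $c_0$ can be arbitrarily small. Thus, the rest of the network removes all uncertainty about $\psi_j$, but is almost useless to an efficient forecaster.

Unlike the gap in Corollary 2.4, this forecasting loss is small when $\rho_0$ is small. The following result gives an efficient approximation to the residuals on every network.

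**Proposition 3.2.** *Let $W$ be any row-standardised weight matrix, let the past be known, and let $0<\tau<1-\lambda_0$. Iteration of*

$$z\mapsto\min\{\tau,\tfrac{\rho_0}{2}\,y\odot\exp(-u^0-Bz)\}$$

*converges geometrically from every starting point. At every node $l$, the limit $\hat x$ satisfies*

$$\mathbb E(\hat x_l-x_l)^2\le\Big(1-\frac{\tau}{1-\lambda_0}\Big)^{-2}\,\mathbb E(x_l-\tau)_+^2 .$$

For Gaussian innovations, the bound is $O(\exp(-c/\rho_0^2))$ as $\rho_0\to0$. For bounded innovations and small $\rho_0$, the same proof gives $\hat x=x$. With weak spillovers, the hardness is therefore caused by the tails of the innovations.

## 4 Conclusion and directions for future research

Under LWE, no polynomial-time procedure fits the spatiotemporal E-GARCH model at close to the optimal rate on all networks. This holds for correctly specified data, known initial values and a single unknown parameter. The source of the difficulty is the non-linear instantaneous feedback, which is absent from spatial log-ARCH models, whose residual equations are linear in logarithms.

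The results have three limitations. The horizon $T$ is fixed. The constants are large, especially for weak spillovers, so nothing is implied for applications with a few dozen assets. Finally, the core nodes influence many others, so the column sums of $W$ are unbounded. It remains open whether a gap persists with bounded column sums, on nearest-neighbour networks, or when $T$ grows with $n$.

## Appendix: Proofs

From now on, we write $\rho$ for $\rho_0$, $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the maximum absolute row sum. Positive constants $c,C$ may change from line to line, but never depend on $N$, $\nu$ or $\rho\in\mathcal P$. All limits are uniform in $\rho$.

### Auxiliary results

The signs of the innovations are independent of their absolute values. Fix the signs and stack the absolute values for all nodes and periods in a vector $e$. By (2.1) and (2.2), the logarithms of the absolute returns are

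$$Z(e)=\ln e+Me+z^0. \tag{A.1}$$

The matrix $M$ is block lower triangular in time, with diagonal blocks $\frac\rho2B\operatorname{diag}(1+\Theta\operatorname{sgn}\varepsilon_t)$. We have $\|M\|\le C$, and $(M,z^0)$ is Lipschitz in $\rho$ and in the row-standardised matrix $W$. Representation (A.1) also holds for the core alone, and for the baskets given their inputs, which enter through $z^0$. Define

$$\mathcal G_Q=\{e:\ Q^{-1}<e_l<Q\text{ for all }l,\ \ \|\partial Z(e)^{-1}\|<Q\}.$$

**Lemma A.1.** *Let $Q\ge\max\{100,\dim e\}$.*

*a) If $e\in\mathcal G_Q$, then $Z$ is injective on the ball of radius $Q^{-3}/8$ around $e$.*

*b) Let $\tilde Z$ have the form (A.1), with $\|\tilde M-M\|+|\tilde z^0-z^0|\le\Delta\le Q^{-7}$. Then $e$ can be coupled with a copy $\tilde e$ so that, with probability at least $P(\mathcal G_Q)-6/Q$,*

$$e\in\mathcal G_Q,\qquad\tilde Z(\tilde e)=Z(e),\qquad|\tilde e-e|\le2Q^2\Delta .$$

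*Proof.* For $e\in\mathcal G_Q$ and $|v|\le Q^{-3}/8$,

$$\|\partial\tilde Z(e+v)-\partial Z(e)\|\le2Q^2|v|+\Delta\le1/(2Q).$$

Hence, $v\mapsto v-\partial Z(e)^{-1}(\tilde Z(e+v)-Z(e))$ is $\frac12$-Lipschitz on this ball. Taking $\tilde Z=Z$ proves a).

In general, this map moves the origin by at most $Q^2\Delta$. It therefore has a unique fixed point $v(e)$ in the ball, with $|v(e)|\le2Q^2\Delta$. The map $\Psi(e)=e+v(e)$ is smooth and satisfies $\tilde Z\circ\Psi=Z$. It is injective on $\mathcal G_Q$ by a), since two points with the same image have the same value of $Z$ and lie within $4Q^2\Delta$ of each other.

Further, $\|\partial\Psi(e)^{-1}-I\|\le5Q^5\Delta$, so $|\det\partial\Psi(e)|^{-1}\le\exp(5Q^6\Delta)$. The ratio of the half-normal densities at $e$ and $\Psi(e)$ is at most $\exp(4Q^4\Delta)$. Consequently, the image under $\Psi$ of $\exp(-6/Q)P|_{\mathcal G_Q}$ is dominated by $P$. Couple this part of the mass by $\tilde e=\Psi(e)$ and the remainder arbitrarily. ∎

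For one pair and one period, the model reads

$$\begin{aligned}u_1&=\tfrac12(\kappa_1-\rho\mu)+\lambda_0u_2+x_2, &\qquad x_l&=\tfrac\rho2y_l\exp(-u_l),\\ u_2&=\tfrac12(\kappa_2-\rho\mu)+\lambda_0u_1+x_1, & \zeta&=2u_2-\kappa_2 .\end{aligned} \tag{A.2}$$

Moreover, with $D(x)=1-(x_1-\lambda_0)(x_2-\lambda_0)$,

$$B=\frac1{1-\lambda_0^2}\begin{pmatrix}\lambda_0&1\\1&\lambda_0\end{pmatrix},\qquad\det(I+B\operatorname{diag}x)=\frac{D(x)}{1-\lambda_0^2}.$$

The corresponding diagonal block of $\partial Z$ is $(I+B\operatorname{diag}x)\operatorname{diag}(e)^{-1}$.

**Lemma A.2.** *There is $C_0$ such that $P(\mathcal G_Q)\to1$, with $Q=N^{C_0}$ for the core and with $Q=n^{C_0}$ for the baskets or the whole network.*

*Proof.* Put $r=N^3$ or $r=n^3$, respectively. The variables $x_1,x_2$ of a pair are independent with bounded densities, so

$$P(|D(x)|\le1/r)\le\mathbb E\min\{1,C/(r|x_2-\lambda_0|)\}\le Cr^{-1/2}.$$

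By a union bound, with probability tending to one all $e_l$ lie in $(1/r,r)$ and all $|D(x)|$ exceed $1/r$. Order the coordinates by period, with the core first within each period. Then $\partial Z$ is block triangular with at most $2T$ diagonal blocks. The core blocks have inverses of norm at most $Cr^3$, and the basket blocks equal $\operatorname{diag}(e)^{-1}$. The off-diagonal part has bounded norm. Thus, $\|\partial Z^{-1}\|\le Cr^{6T}$. ∎

**Lemma A.3.** *For all $y>0$ and $\kappa$, system (A.2) has a solution, and each solution is determined by its value of $\zeta$. There is a constant $L$ such that the set of all resulting $(\rho,\zeta)$, $\rho\in\mathcal P$, is a union of at most $L$ graphs of continuous monotone functions on intervals or points.*

*Proof.* Since $B\ge0$, the right-hand side of (2.4) maps the non-negative orthant into a bounded box. Brouwer's theorem gives a solution, and the solution set is bounded. By (A.2), $\zeta$ determines $u_2,x_2,u_1,x_1$ in turn. The remaining condition is one equation in $\zeta$, analytic on $\mathbb R$. Its zero set is bounded and hence finite.

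The real exponential field is o-minimal (Wilkie, 1996). In such a structure, the finite sets of a definable family have bounded cardinality. Also, the domains of a definable family of univariate functions split into a bounded number of points and intervals on which the functions are continuous and monotone (van den Dries, 1998, Chapter 3). Apply the first fact to the solution sets, and the second to the ordered values of $\zeta$ as functions of $\rho$. ∎

### Proof of Lemma 2.1

Take all signs positive. For $\beta>0$, put

$$x_1=\frac{(1+\lambda_0)\beta}{\exp(\beta)-1},\qquad x_2=x_1\exp(\beta)=x_1+(1+\lambda_0)\beta .$$

Then $(Bx)_1-(Bx)_2=\beta=\ln x_2-\ln x_1$. The two coordinates of $\ln x+Bx$ are therefore equal, and this vector is unchanged when $x_1$ and $x_2$ are swapped. By (2.4), both orders give the same returns in period $t$ after a common past. Their values of $\zeta_t$ differ by $2\beta$.

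Fix $\beta$ so large that $D(x)>0$. This is possible because, as $\beta\to\infty$, we have $x_1\to0$, $x_2\to\infty$ and $x_1x_2\to0$.

Before period $t$, use common innovations with $D\ne0$. After period $t$, choose the returns successively so small that, for both histories, (2.4) forces $|x|<1$ and hence $D(x)>0$. Solutions exist by Lemma A.3. We obtain two regular points of $Z$ with the same image.

By the implicit function theorem, for $\rho$ in a neighbourhood of any given value there are a closed box $\mathcal V$ and smooth inverse branches $\phi_0,\phi_1$ on $\mathcal V$ with disjoint images. Shrinking $\mathcal V$, we can make them agree before period $t$, by local uniqueness. After relabelling, they satisfy the inequalities in b) for some $\delta$.

The law of the innovations dominates a positive multiple of the sum of the images of Lebesgue measure on $\mathcal V$ under $\phi_0$ and $\phi_1$. With the corresponding probability $p$, draw $z$ uniformly from $\mathcal V$ and put $\varepsilon^{(0)}=\phi_0(z)$, $\varepsilon^{(1)}=\phi_1(z)$. Otherwise, draw $\varepsilon^{(0)}=\varepsilon^{(1)}$ from the normalised remainder. A finite cover of $\mathcal P$ makes $p$ and $\delta$ uniform. ∎

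### Proof of Theorem 2.2

Consider inputs $R_{ti}=(A\zeta_t)_i+\sigma_{ti}U_{ti}$. First let all $\sigma_{ti}$ equal $\sigma=n^{-C}$, where $C\ge\max\{7C_0+2,5T\}$. With probability tending to one, $\min a_{i+}\ge1$ and $\max|U_{ti}|\le N$. Apply Lemmas A.1 and A.2 to the baskets, conditionally on $A$, $U$ and the core. They show that this model is within total variation distance $o(1)$ of the E-GARCH model, even if the core innovations are revealed.

Now raise the $\sigma_{ti}$ from $\sigma$ to $s_t$ one at a time, starting with period $T$ and moving backwards. There are $Tm=o(N)$ changes. It suffices to show that each alters the acceptance probability by $O(1/N)$.

Fix the change at $(t,i)$ and put $\ell=Ns_t$. Then $1/\ell$ is an integer and $\ell\le N^{-4}$. All inputs of later periods have noise level at least $N^4\ell$. Each modification below is made in both of the experiments being compared.

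*Step 1: the concealed bits.* Generate the pairs independently as in Lemma 2.1, for this $t$. Except with exponentially small probability, all spillovers are at most $N$ in absolute value and there are at least $N_1=\lfloor pN/2\rfloor$ ambiguous pairs other than the prescribed one. Let $J$ consist of the first $N_1$ of them.

Condition on all vectors $\varepsilon^{(0)},\varepsilon^{(1)}$ and on the bits outside $J$. The core returns are now fixed, and $b=(b_j)_{j\in J}$ is uniform on $\{0,1\}^J$. Padding $b$ with zeros, we have

$$\zeta_{t'}=\zeta^0_{t'}+d_{t'}\odot b .$$

Here $d_{t'}=0$ for $t'<t$, $|d_{t'}|\le1/\delta$ for all $t'$, and $d_{tj}\ge\delta$ for $j\in J$.

*Step 2: replacing the other rows.* Choose a prime $q$ between $N^5/\sigma$ and $3N^5/\sigma$. For $i'\ne i$ and $j\in J$, write

$$a_{i'j}d_{tj}/\ell=H_{i'j}+(G_{i'j}+F_{i'j})/q, \tag{A.3}$$

with $H_{i'j}\in\mathbb Z$, $G_{i'j}\in\{0,\dots,q-1\}$ and $F_{i'j}\in[0,1)$. The left-hand side is uniform on $[0,d_{tj}/\ell]$. Making it uniform on $[0,\lfloor d_{tj}/\ell\rfloor]$ costs $O(N^2\ell)$ in total variation over all entries. After this change, $H,G,F$ are independent and $G$ is uniform.

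Replace $G$ by $SV+E \bmod q$, and define the entries of $A$ through (A.3). Here $S\in\mathbb Z_q^{(m-1)\times k}$ and $V\in\mathbb Z_q^{k\times N_1}$ are uniform, and $E$ consists of independent LWE errors. Given $G$, the whole experiment can be simulated by a circuit of size polynomial in $n$, with the conditioned quantities built in. Replacing one row at a time, Assumption LWE bounds the change in acceptance probability by $O(m/N^2)$.

Polynomially many digits suffice for this simulation. Indeed, the entries of $A$ and the logarithms of the absolute basket returns have densities bounded by a polynomial in $n$. With sufficiently many additional digits, rounding therefore changes a digit read by the algorithm only with exponentially small probability.

We may also assume that all entries of $E$ are at most $N$ in absolute value. The remaining steps are bounds in total variation.

*Step 3: the other inputs depend on little of $b$.* For $j\in J$, write $a_{ij}=\bar a_{ij}+\ell v_j$ with $\bar a_{ij}\in\ell\mathbb Z$ and $v_j\in[0,1)$. Let $\bar A$ be $A$ with these entries replaced by $\bar a_{ij}$. The $v_j$ are independent, uniform and independent of $(\bar A,V,E,b)$. Partition $\{0,1\}^J$ into classes according to the value of

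$$\Lambda(b)=\Big(Vb \bmod q,\ \ \big(\lfloor8\ell^{-1}\bar A(d_{t'}\odot b)\rfloor\big)_{t'\ge t}\Big).$$

There are at most $q^k(CN^{5T})^{Tm}$ classes, and $k\ln q=O(N^{7/10})$. With $\bar c=p/(60T^2)$, their number is at most $\exp(N_1/5)$ for large $N$.

Let $b,b'$ belong to the same class. For $t'>t$, we have $|A(d_{t'}\odot(b-b'))|=O(N\ell)$. For period $t$ and $i'\ne i$, put

$$\Gamma=\ell^{-1}\sum_{j\in J}a_{i'j}d_{tj}(b_j-b'_j).$$

Then $|\Gamma|<1/8$. Since $V(b-b')=0 \bmod q$, equation (A.3) shows that $\Gamma$ differs by an integer from

$$q^{-1}\sum_{j\in J}(E_{i'j}+F_{i'j})(b_j-b'_j).$$

This expression is at most $2N^2/q<1/8$ in absolute value. The integer is therefore zero, and $|\Gamma|\le2N^{-3}\sigma$.

In every input except $R_{ti}$, replace $b$ by the lexicographically first member of its class. Each Gaussian mean moves by $O(N^{-3})$ standard deviations, so the total cost is $O(N^{-2})$. Given $(A,V)$ and the class $\mathcal B$, these inputs are now independent of $R_{ti}$ and have the same law in both experiments.

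*Step 4: the remaining input is already smooth.* Given $(A,V,\mathcal B)$, the vector $b$ is uniform on $\mathcal B$. Up to a constant, $R_{ti}$ is the sum of its Gaussian noise and

$$X=\sum_{j\in J}a_{ij}d_{tj}b_j .$$

By the definition of the classes, $X$ is confined to an interval of length $O(N\ell)$. Let $\chi$ be its conditional characteristic function.

For $|\omega|\ge4/(\delta\ell)$, the characteristic function of $\ell d_{tj}v_j$ has modulus at most $1/2$ at $\omega$. The classes do not depend on $v$. Writing $\operatorname{dist}$ for Hamming distance, we obtain

$$\mathbb E_v|\chi(\omega)|^2\le\frac1{(\#\mathcal B)^2}\sum_{b,b'\in\mathcal B}2^{-\operatorname{dist}(b,b')}\le\frac{(3/2)^{N_1}}{\#\mathcal B}.$$

The class $\mathcal B$ has probability $2^{-N_1}\#\mathcal B$. Averaging over classes gives

$$\mathbb E|\chi(\omega)|^2\le\exp(N_1/5)(3/4)^{N_1}\le\exp(-cN).$$

Let $\pi_0$ and $\pi_1$ be the conditional densities of $X+\sigma U_{ti}$ and $X+s_tU_{ti}$. Their Fourier transforms differ by at most $|\chi(\omega)|\min\{s_t^2\omega^2,\exp(-\sigma^2\omega^2/2)\}$. Splitting Plancherel's integral at $|\omega|=4/(\delta\ell)$ yields

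$$\mathbb E\int(\pi_0-\pi_1)^2\le C\big(s_t^4\ell^{-5}+\sigma^{-1}\exp(-cN)\big).$$

Both densities put all but exponentially small mass on a common interval of length $O(N\ell)$, and $\sigma^{-1}=\exp(o(N))$. By the Cauchy–Schwarz inequality,

$$\mathbb E\int|\pi_0-\pi_1|\le C\sqrt N\,(s_t/\ell)^2+C\exp(-cN)=O(N^{-3/2}).$$

Together, Steps 1–4 give the required bound $O(1/N)$. ∎

### Proof of Theorem 2.3

The variable $\ln\varepsilon^2$ has exponential moments near zero, and $a_{i+}\le N$. For $0<\tau\le1$, Bernstein's inequality therefore gives

$$P_\rho(|\hat R-A\zeta_1|>\tau)\le2m\exp(-c\nu\tau^2/N^2). \tag{A.4}$$

For fixed $z\ne0$, conditioning on all columns of $A$ except one that multiplies a largest coordinate of $z$ gives

$$P(|Az|\le\tau)\le(2\tau/|z|)^m\qquad\text{for all }\tau>0. \tag{A.5}$$

We first show that there is a constant $K_1$ with the following property. For every deterministic $\tau\in[\exp(-N),1]$, with probability tending to one all candidates satisfy

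$$|A(\zeta'-\zeta_1)|\le2\tau\ \Longrightarrow\ |\rho'-\rho|\le N^{K_1}\tau. \tag{A.6}$$

With probability tending to one, all core innovations are $O(\sqrt{\ln N})$. The core returns are then at most $N$ in absolute value, and (2.4) gives $|\zeta'|\le CN$ for every candidate. By Lemma A.3, the candidate vectors lie on at most $L^N$ curves with monotone coordinates, each of length $O(N^2)$. They therefore have a $\tau/N$-net with at most $\exp(C_1N)$ points, for a constant $C_1$. This net depends only on the core, which is independent of $A$.

Choose $K'$ with $c_0K'>C_1+1$. By (A.5) and a union bound, with probability tending to one no net point $\zeta''$ satisfies both $|\zeta''-\zeta_1|\ge6N^{K'}\tau$ and $|A(\zeta''-\zeta_1)|\le3\tau$. Since $\|A\|\le N$, the premise of (A.6) implies $|\zeta'-\zeta_1|\le7N^{K'}\tau$.

To pass from $\zeta'$ to $\rho'$, fix a small $y_*>0$. With probability tending to one, some pair has $y_1,y_2\le y_*$ in period one. For this pair, let $(u,x)$ and $(u',x')$ be solutions at $\rho$ and $\rho'$. Both $u$ and $u'$ are bounded below by a constant, so

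$$|x'-x|\le Cy_*(|\rho'-\rho|+|u'-u|),\qquad u'-u=-\frac{\mu(\rho'-\rho)}{2(1-\lambda_0)}\mathbf 1+B(x'-x).$$

For sufficiently small $y_*$, it follows that $|u_2'-u_2|\ge\mu|\rho'-\rho|/4$. As $\zeta=2u_2-\kappa_2$, this proves (A.6).

a) Take $\tau=N^2\nu^{-1/2}$. By (A.4), with probability tending to one the true candidate is accepted in the definition of $\hat\rho$. Every accepted candidate then satisfies the premise of (A.6). Since $n\le N\nu$ for large $N$, we obtain $|\hat\rho-\rho|\le N^{K_1+3}n^{-1/2}$.

b) Let $|\rho-\rho'|\le N^{-K_2}$, where $K_2$ is a large integer. By Lemmas A.1 and A.2, the cores under $\rho$ and $\rho'$ can be coupled so that, with probability tending to one, their returns agree and their spillovers differ by at most $N^{C-K_2}$. Here $C$ does not depend on $K_2$.

In the blurred model, the means of the $Tm$ inputs then differ by at most $N^{C+1+5T-K_2}$ standard deviations. Given $A$ and the inputs, the law of the basket returns does not involve $\rho$. For $K_2$ large, the two blurred models are therefore within total variation distance $o(1)$. By Theorem 2.2,

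$$\text{efficient algorithms distinguish }P_\rho\text{ from }P_{\rho'}\text{ with advantage }o(1). \tag{A.7}$$

Partition $\mathcal P$ into $O(N^{K_2})$ intervals of length at most $N^{-K_2}$. For $\rho$ in an interval with left endpoint $\rho^*$, (A.7) gives

$$P_\rho(|\tilde\rho-\rho|\le N^{-K})\le P_{\rho^*}(|\tilde\rho-\rho|\le N^{-K})+o(1).$$

The integral of the probability on the right over that interval is at most $2N^{-K}$. Summing over the intervals proves b) for $K\ge K_2+1$.

c) Choose rational $\rho,\rho'\in\mathcal P$ at distance $N^{-K_2}$, and put $\tau=N^{-K_1-K_2-1}$. Let $\mathcal E$ be the observable event that no candidate with parameter $\rho'$ satisfies $|A\zeta'-\hat R|\le\tau$. Take $K\ge2K_1+2K_2+7$. By (A.4) and (A.6),

$$P_\rho(\mathcal E)\to1,\qquad P_{\rho'}(\mathcal E)\le2m\exp(-cN^2\cdot nN^{-K}).$$

Since $nN^{-K}\ge1$, a change of measure gives

$$P_\rho\Big(\mathcal E,\ \ln\frac{\mathcal L(\rho)}{\mathcal L(\rho')}\le3nN^{-K}\Big)\le\exp(3nN^{-K})P_{\rho'}(\mathcal E)\to0 .$$

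The same argument applies with $\rho$ and $\rho'$ exchanged. Thus, with probability tending to one, the log-likelihood at the true value exceeds the other by more than $3nN^{-K}$.

Suppose the algorithm had failure probability below $1/5$ for all four combinations of true and trial values. Comparing its two outputs would identify the true value with probability at least $3/5-o(1)$ under each hypothesis. This contradicts (A.7). ∎

### Proof of Remark 2.5

The new weight matrix differs from $W$ by at most $2n^{1-C}$ in norm. Apply Lemmas A.1 and A.2 to the whole network. For large $C$, the law of $(A,Y_1,\dots,Y_T)$ changes by $o(1)$ in total variation, which preserves parts a) and b). ∎

### Proof of Theorem 3.1

a) Suppose the innovations before period $t$ have been recovered. Then $\kappa$ is known at every node, and the analogue of (2.6) for period $t$ satisfies (A.4). By Lemma A.3, the core has at most $L^N$ solutions. Computed from the true past, they are independent of $A$.

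By Lemmas A.1 a) and A.2, applied with horizon $t$, with probability tending to one every false solution differs from the true innovations by at least $N^{-C}$. On the same event, the true values of $x$ are at most $N^C$. Solving (A.2) successively for $u_2,x_2,u_1,x_1$ then shows that a solution with $|\zeta'-\zeta_t|\le N^{-C'}$ is closer than this, if $C'$ is large. Hence, all false solutions have $|\zeta'-\zeta_t|>N^{-C'}$.

Put $\tau=N^2\nu^{-1/2}$. By (A.5), the conditional probability that a false solution satisfies $|A(\zeta'-\zeta_t)|\le2\tau$ is at most $L^N(4\tau N^{C'})^m$. This tends to zero for large $K$. The condition $|A\zeta'-\hat R|\le\tau$ therefore selects exactly the true core solution, and (2.3) then yields the basket innovations. Induction over the $T$ periods completes the argument.

b) First consider the blurred model. Let $\varepsilon^c$ and $Y^c$ denote the core innovations and returns, and let $\mathcal I$ denote mutual information. The returns $Y^c$ are a function of $\varepsilon^c$, and $\operatorname{Var}((A\zeta_t)_i\mid A)\le CN$. The Gaussian entropy bound gives, for large $N$,

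$$\mathcal I(\varepsilon^c;R\mid A,Y^c)\le\mathcal I(\varepsilon^c;R\mid A)\le\frac{Tm}2\ln(1+CN^{10T+1})\le6T^2c_0N .$$

Let $\mathcal I_j$ be the conditional mutual information between $R$ and the innovations of pair $j$, given $(A,Y^c)$. The pairs are conditionally independent, so $\sum_j\mathcal I_j\le6T^2c_0N$.

Replace the innovations of pair $j$ in the loss by a fresh draw from their conditional law given that pair's returns. By Pinsker's inequality, this changes the expected loss by at most $\sqrt{\mathcal I_j/2}$. Here we use that the basket returns depend on the core only through $R$. After the replacement, the expected loss is at least $r^*$. Averaging over $j$ and applying Jensen's inequality gives the stated bound in the blurred model.

Given the innovations of pair $j$, a circuit can accept with probability equal to the loss at $j$, up to $o(1)$. Theorem 2.2 therefore transfers the bound to the E-GARCH model.

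c) Use the construction of Lemma 2.1 with $t=T$. Swapping $x_1$ and $x_2$ changes the three quantities at the first node by

$$\frac{2(1+\lambda_0)\beta}{\rho(1+\Theta)},\qquad-2\beta,\qquad\frac{2\beta}{1+\lambda_0}\Big(\frac{(1+\lambda_0)\rho_1}{\rho}-\lambda_1\Big),$$

respectively. These differences are non-zero under the stated conditions, and remain bounded away from zero on a small box $\mathcal V$. The two branches are equally likely and have the same returns. Hence, $r^*>0$. ∎

### Proof of Proposition 3.2

For $a>0$, the function $s\mapsto\min\{\tau,a\exp(-s)\}$ is $\tau$-Lipschitz. The matrix $B$ is non-negative with row sums $1/(1-\lambda_0)$. The iteration is therefore a contraction with modulus $\tau/(1-\lambda_0)$. By (2.4), it maps the true $x$ to $\min\{\tau,x\}$, so

$$|\hat x_l-x_l|\le\tau\sum_jB_{lj}|\hat x_j-x_j|+(x_l-\tau)_+ .$$

Take $L^2$ norms, maximise over $l$, and use that the $x_l$ are identically distributed. ∎
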